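# Truthful bandit auctions: the optimal tradeoff between regret and payment variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how noisy the payments of a truthful pay-per-click auction with unknown click rates must be. With $K$ advertisers, $n$ rounds and regret $R$ between $\sqrt{Kn}$ and $K^{1/3}n^{2/3}$, the optimal variance is $\tilde\Theta(Kn^2/R)$. The best previous mechanism has variance of order $n^3/R$ and occasionally pays out very large rebates. Ours prices every click between zero and the bid. For $K\ge3$ we also show that rebates are unavoidable if polylogarithmic regret is required on easy instances as well, and we determine their size. The mechanism's re-sampling schedule and consistency conditions resemble those that Bubeck and Slivkins introduced to handle stochastic and adversarial bandits together.

## 1 Introduction

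A *bandit auction* is a basic model of learning under incentive constraints (Babaioff, Sharma and Slivkins, 2014; Devanur and Kakade, 2009). An auctioneer repeatedly shows one of $K$ ads and observes whether it is clicked. The click rates are unknown, and each advertiser's value for a click is private. The auctioneer wants to learn which ad is most valuable, while charging payments that make honest bidding optimal. Figure 1 gives the protocol.

> Known parameters: $K\ge2$ agents and $n\ge\max(K,3)$ rounds.
> Unknown: values $v_i\in[0,1]$ and a *click table* $\rho\in\{0,1\}^{K\times n}$.
>
> 1. Each agent $i$ submits a bid $b_i\in[0,1]$.
> 2. In each round $t$ the mechanism picks an agent $I_t$, possibly at random, and observes only $\rho_{I_t,t}$.
> 3. Agent $i$ pays $P_i$. Her utility is $v_iC_i-P_i$, where $C_i$ is the number of clicks she received.
>
> In the *adversarial model* $\rho$ is an arbitrary fixed table. In the *stochastic model* its entries are independent, with $\mathbb E\rho_{i,t}=\mu_i$.
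>
> **Figure 1.** The bandit auction.

Incentives are required to hold in the adversarial model. A mechanism is *truthful* if, for every click table and all bids of the others, bidding $v_i$ maximizes agent $i$'s utility in expectation over the mechanism's coins. We include the usual normalization that a zero bid has zero expected payment.

Performance is measured in the stochastic model. *Regret* is the expected welfare lost relative to the best ad. *Payment variance* is the variance of an agent's payment over the mechanism's coins, averaged over the click table.

The difficulty is that the winner's price depends on the click rates of the losers, whom a good bandit algorithm soon stops showing. For this reason deterministic truthful mechanisms have regret of order $n^{2/3}$. Babaioff, Kleinberg and Slivkins (2015), henceforth BKS, reach $\tilde O(\sqrt{Kn})$ by randomizing. With a small probability $\gamma$ they lower an agent's bid and give her a rebate scaled by $1/\gamma$. This costs order $\gamma n$ in regret and produces variance of order $n^2/\gamma$.

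At regret $\sqrt n$, the standard deviation of a payment is then $n^{5/4}$, which exceeds the value of all the clicks sold. Babaioff, Sharma and Slivkins (2014, Sections 1.3 and 8) point out this drawback and leave the following question open.

> What is the best tradeoff between regret and payment variance for a truthful bandit auction?

We answer it with a mechanism called HRA (Harmonic Re-sampling Auction) and a matching lower bound. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and a tilde also hides powers of $\log n$.

**Theorem 1.1.** *Let $4\sqrt{Kn}\ln n\le R\le n$.*

*(a) HRA is truthful, has regret $O(R)$, and has payment variance $O(Kn^2\log^3(n)/R)$. For every click table and every outcome of the coins, each click of agent $i$ has a price in $[0,b_i]$.*

*(b) There is an absolute constant $c>0$ such that, if $R\le c\,(Kn^2/\ln^2n)^{1/3}$, every truthful mechanism with regret at most $R$ has payment variance $\Omega(Kn^2/R)$.*

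Once $R\ge(16Kn^2\ln^2n)^{1/3}$, HRA is deterministic. Thus for fixed $K$ and $R=n^\alpha$, the optimal variance is $\tilde\Theta(n^{2-\alpha})$ when $1/2<\alpha<2/3$, and zero when $\alpha>2/3$.

Section 3 isolates the main idea on the problem of pricing a single round. Section 4 gives the mechanism and Section 5 the lower bounds, both in a more general form.

**Discussion.** The general form also controls the regret on instances with a large gap. The table shows two consequences, for fixed $K$ and without logarithmic factors. All entries for HRA are optimal when $K\ge3$, and the variances are also optimal when $K=2$.

| Regret guarantee | Variance: BKS | Variance: HRA | Largest rebate: BKS | Largest rebate: HRA |
|---|---|---|---|---|
| $\sqrt n$ in the worst case | $n^{5/2}$ | $n^{3/2}$ | $n^{3/2}$ | $0$ |
| The same, and $\mathrm{polylog}(n)$ for constant gaps | $n^3$ | $n^2$ | $n^2$ | $n^{3/2}$ |

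Our notion of variance counts the noise that the mechanism adds, so it vanishes for deterministic mechanisms. We also bound the fluctuation of the revenue over the clicks and the coins together. We do not determine the exact power of $\log n$ in the variance, although we show that one logarithm is necessary when $K\ge3$.

**Related work.** The closest result is that of BKS, which combines a general reduction with an allocation rule called NewCB. Our base allocation rule borrows the designated rounds and nested confidence intervals of NewCB. Wilkens and Sivan (2012) prove that the tradeoff of the BKS reduction is optimal in the worst case over all monotone allocation rules. This leaves room for designing the allocation and the payments together, as we do. To our knowledge, earlier truthful bandit auctions with prices in $[0,b_i]$ have worst-case regret of order at least $n^{2/3}$. Randomized payments with the correct expectation go back to Archer et al. (2004).

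Our mechanism has parallels with the SAO algorithm of Bubeck and Slivkins (2012), which involves no incentives. After discarding an arm at time $\tau$, SAO re-samples it at time $t$ with probability proportional to $\tau/t$. This costs $O(\tau\log n)$ plays and keeps an unbiased estimate of the arm accurate to $\tilde O(1/\sqrt\tau)$. Consistency conditions limit what an adversary can do between samples.

The estimator in Section 3 is a randomly truncated telescoping sum, as in McLeish (2011) and Rhee and Glynn (2015). Keeping an unbiased estimator in a prescribed range is the subject of Keane and O'Brien (1994) and Jacob and Thiery (2015). Our lower bounds use Le Cam's method with mixtures (see Tsybakov, 2009). They exploit the difficulty of estimating the larger of two means without bias (Blumenthal and Cohen, 1968).

**High-level ideas.** Think of a second-price auction in each round, with bids weighted by estimated click rates. It would be truthful if we knew the estimates that the discarded agents would have obtained had we kept showing them. Re-sampling at rate $\tau/t$, as SAO also does, has the right cost and accuracy for recovering such quantities, but two difficulties arise.

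First, a price is a nonlinear function of the unseen clicks, so weighting individual samples does not remove its bias. We use the probabilities $\tau/t$ but correlate the re-sampling decisions completely. The mechanism then sees an unbroken prefix of the missing data, and it applies the importance weight to the last change in the price.

Second, large weights could produce large rebates. We impose a consistency condition under which an estimate may only decrease, and only by a fraction comparable to the probability that the decrease is observed. This keeps prices in range on every click table. If the condition fails, the estimate is frozen. In the stochastic model this happens, with high probability, only when the estimate is already accurate enough.

## 2 Preliminaries

We write $\mathbb E_\omega$ and $\mathrm{Var}_\omega$ for moments over the mechanism's coins, with the table fixed. Plain $\mathbb E$ averages over the stochastic table as well.

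An *instance* is a pair $(b,\mu)$, with bids equal to values. Let $\Delta_i=\max_jb_j\mu_j-b_i\mu_i$. The *gap* $\Delta$ is the smallest positive $\Delta_i$. The regret on an instance is $\mathbb E\sum_t\Delta_{I_t}$, and the regret of a mechanism is the supremum over instances. Its payment variance is
$$V=\sup_{b,\mu,i}\ \mathbb E\big[\mathrm{Var}_\omega(P_i)\big].$$

The lower bounds use the payment identity of Myerson (1981) and Archer and Tardos (2001). Fix the table and the other bids, and let $X(u)=\mathbb E_\omega C_i$ when agent $i$ bids $u$. In any truthful mechanism,
$$\mathbb E_\omega P_i=b_iX(b_i)-\int_0^{b_i}X(u)\,du. \tag{1}$$

Finally, set $L=4\ln n\ge4$. For integers $\tau\ge L$ and $M\ge0$ chosen later, let
$$N_m=4^m\tau,\qquad \epsilon_m=\sqrt{L/N_m}\le1\qquad(0\le m\le M).$$

## 3 A simplified problem: pricing one round

Draw a *depth* $D\in\{0,\dots,M\}$ with $\mathbb P(D=d)=4^{-d}$ for $d\ge1$, and with the remaining probability on $0$. Let $F_m=\mathbb P(D\le m)$. The mechanism will collect the first $N_D$ samples of every agent, whatever the bids. For $\tau<s\le N_M$ we have $\mathbb P(N_D\ge s)=\Theta(\tau/s)$, which is the SAO schedule. Moreover,
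$$\mathbb E N_D\le(M+1)\tau. \tag{2}$$

Consider a round that is auctioned only if $D\le m$. Its correct price $\theta_m$ depends on $N_m$ samples of each rival. Suppose that $\theta_0\ge\theta_1\ge\dots\ge\theta_m\ge0$ are approximations, where $\theta_l$ uses only $N_l$ samples of each rival. We charge
$$\hat\theta=\begin{cases}\theta_0&\text{if }D=0,\\ \theta_0-F_m4^D(\theta_{D-1}-\theta_D)&\text{if }1\le D\le m.\end{cases} \tag{3}$$

**Claim 3.1.** *(a) $\mathbb E_\omega[\hat\theta\,\mathbb 1_{\{D\le m\}}]=F_m\theta_m$.*

*(b) Let $Q\ge1$. If $\theta_l\ge(1-Q4^{-l})\theta_{l-1}$ for $1\le l\le m$, then $-(Q-1)\theta_0\le\hat\theta\le\theta_0$.*

*Proof.* The expectation is $F_m\theta_0-F_m\sum_{d=1}^m(\theta_{d-1}-\theta_d)=F_m\theta_m$. For (b), note that $0\le4^d(\theta_{d-1}-\theta_d)\le Q\theta_{d-1}\le Q\theta_0$. ∎

**Discussion.** If $\theta_{d-1}-\theta_d=O(\epsilon_d)$, then each depth contributes $O(4^d\epsilon_d^2)=O(L/\tau)$ to the second moment of $\hat\theta-\theta_0$. So $\tilde O(\tau)$ samples in expectation give an exactly unbiased price with standard deviation $\tilde O(1/\sqrt\tau)$. It remains to find a low-regret allocation rule whose prices satisfy the hypothesis of (b) on every table.

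## 4 The HRA mechanism for the general case

The mechanism takes a target $R$ for the worst-case regret and a re-sampling budget $S$, with
$$2\sqrt{KnL}\le R\le n,\qquad KL^2\le S\le R.$$
Let $\tau=\lceil S/(KL)\rceil$, let $M$ be the least nonnegative integer with $N_M\ge Ln^2/R^2$, and let
$$Q=\max\{1,\ KnL^2/(RS)\}.$$

Then $L\le\tau\le2S/(KL)$. If $M=0$ then $KN_M\le2S/L\le n$. If $M\ge1$ then $KN_M\le4KLn^2/R^2\le n$. In particular $M+1\le L$. Using (2), we record that
$$KN_M\le n,\qquad \mathbb E[KN_D]\le2S,\qquad \epsilon_M\le\frac Rn,\qquad \frac{L}{Q\tau}\le\frac Rn. \tag{4}$$

**Phases.** The agents *own* the rounds in cyclic order. Phase $0$ consists of the first $KN_0$ rounds. For $1\le m\le M$, phase $m$ consists of the rounds $KN_{m-1}<t\le KN_m$. The remaining rounds form phase $M+1$.

**Estimates.** Let $\hat\mu_{j,m}$ be the average of $\rho_{j,t}$ over the first $N_m$ rounds owned by $j$, whether or not these entries are observed. We work with square roots of click rates. Define
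$$U_{j,m}=\sqrt{\hat\mu_{j,m}}+3\epsilon_m\in(0,4],\qquad r_m(z)=\min\{6\epsilon_m,\ Q4^{-m-1}z\}.$$
The *consistency condition* for agent $j$ at level $m\ge1$ is
$$0\le U_{j,m-1}-U_{j,m}\le r_m(U_{j,m-1}). \tag{5}$$
Let $z_{j,m}=U_{j,l}$, where $l\le m$ is the largest index such that (5) holds at all levels $1,\dots,l$. These estimates depend on the table alone, and on every table
$$0\le z_{j,m-1}-z_{j,m}\le r_m(z_{j,m-1}). \tag{6}$$

**Base rule.** For $z\ge0$ let
$$\phi_m(z)=\max\{0,z-r_m(z)\}=\max\{0,\ z-6\epsilon_m,\ (1-Q4^{-m-1})z\}.$$
This function is nondecreasing and 1-Lipschitz. For a round $t$ in phase $m+1$, define the weight
$$w_{j,t}(z)=\begin{cases}z^2&\text{if }j\text{ owns }t,\\ \phi_m(z)^2&\text{otherwise.}\end{cases}$$
The *score* of agent $j$ is $b_jw_{j,t}(z_{j,m})$. The *winner* $A_t$ is the agent with the highest score. Ties go to the owner, and otherwise to the lowest index. In particular the winner always has positive weight.

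For $i=A_t$ and $0\le l\le m$, let
$$\theta_{t,l}=\min\left\{b_i,\ \frac{\max_{k\ne i}b_kw_{k,t}(z_{k,l})}{w_{i,t}(z_{i,m})}\right\}. \tag{7}$$
Neither $A_t$ nor $\theta_{t,l}$ depends on $D$.

> **Mechanism 1 (HRA).** Collect the bids and draw $D$.
>
> - In phases $0,\dots,D$, give each round to its owner, free of charge.
> - In each round $t$ of a phase $m+1$ with $m\ge D$, show the ad of $A_t$. If it is clicked, charge the price (3) computed from $\theta_{t,0},\dots,\theta_{t,m}$.

**Theorem 4.1.** *HRA can be run using only the clicks it observes. In the adversarial model:*

*(a) it is truthful, and each click of agent $i$ has a price in $[-(Q-1)b_i,\ b_i]$.*

*In the stochastic model:*

*(b) its regret is $O(R)$, and it is $O(S+KL/\Delta)$ on instances with $\Delta\ge2000R/n$;*

*(c) its payment variance is $O(Kn^2L^3/S)$, and is zero if $M=0$;*

*(d) if $p$ is the second largest of the numbers $b_j\mu_j$, then $\mathbb E\big(\sum_iP_i-np\big)^2=O(R^2+Kn^2L^3/S)$.*

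Theorem 1.1(a) is the case $S=R$. Indeed, $\sqrt{Kn}\,L\le R\le n$ implies $R\ge KL^2$ and $Q=1$. In this case $M=0$ whenever $R^3\ge Kn^2L^2$.

The second row of the table is the case $R=2\sqrt{KnL}$ and $S=KL^2$. In part (d), $np$ is the expected revenue of a second-price auction that knows the click rates.

### 4.1 Concentration inequalities

In the stochastic model, let $\mathcal E_m$ be the event that $|\sqrt{\hat\mu_{j,l}}-\sqrt{\mu_j}|\le\epsilon_l$ for all $j$ and all $l\le m$. It is determined by the columns of the table in phases $0,\dots,m$. Lemma A.1 and a union bound over $K(M+1)\le n$ pairs give
$$\mathbb P(\mathcal E_M)\ge1-n^{-2}. \tag{8}$$

The next lemma shows that freezing an estimate does little harm.

**Lemma 4.2.** *On $\mathcal E_m$, for every agent $j$ and every round $t$ in phase $m+1$,*
$$z_{j,m}\ge\sqrt{\mu_j}\qquad\text{and}\qquad|w_{j,t}(z_{j,m})-\mu_j|\le\delta_m:=48\epsilon_m+384R/n.$$

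*Proof.* We drop the index $j$. For $l\le m$ we have $2\epsilon_l\le U_l-\sqrt\mu\le4\epsilon_l$. This gives the first assertion, and also
$$0\le U_l^2-\mu\le8\epsilon_lU_l.$$
Since $\epsilon_{l+1}=\epsilon_l/2$, it further gives $0\le U_l-U_{l+1}\le6\epsilon_{l+1}$ for $l<m$.

Let $l$ be the index that defines $z_m=U_l$. If $l=m$, then $z_m^2-\mu\le32\epsilon_m$. Otherwise (5) fails at level $l+1$, which is only possible if
$$Q4^{-l-2}U_l<U_l-U_{l+1}\le3\epsilon_l.$$
Then $U_l\le48\cdot4^l\epsilon_l/Q$. Hence, by (4),
$$z_m^2-\mu\le384\cdot4^l\epsilon_l^2/Q=384L/(Q\tau)\le384R/n.$$
Finally, $0\le z_m^2-\phi_m(z_m)^2\le2z_m\cdot6\epsilon_m\le48\epsilon_m$. ∎

Write $m(t)=m$ for a round $t$ in phase $m+1$. For $m<M$ this phase has $3KN_m$ rounds, and $N_m\epsilon_m$ doubles with $m$. So (4) yields
$$\sum_{t>K\tau}\delta_{m(t)}\le384R+48\,(3KN_M+n)\,\epsilon_M=O(R). \tag{9}$$

### 4.2 Analysis in the adversarial model

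Fix an arbitrary table. We first check that the mechanism has the information it needs.

**Lemma 4.3.** *The allocation and the price in each round are determined by the bids, by $D$, and by the clicks observed earlier.*

*Proof.* The function $r_m$ is nondecreasing, and $2r_m\le r_{m-1}$. By (6),
$$z_{j,m}-r_m(z_{j,m})\ge z_{j,m-1}-2r_m(z_{j,m-1})\ge z_{j,m-1}-r_{m-1}(z_{j,m-1}).$$
Hence the intervals $[\phi_m(z_{j,m}),z_{j,m}]$ are nested as $m$ grows.

Suppose that $j$ owns a round of phase $m+1$ whose winner is $k\ne j$. Then $b_k\phi_m(z_{k,m})^2>b_jz_{j,m}^2$. By nestedness, $k$ has a strictly higher score than $j$ in every later round, so $j$ never wins again.

Call $j$ *active after phase $m$* if she is the winner of all the rounds she owns in phases $1,\dots,m$. We show by induction that the mechanism knows these agents and their estimates $z_{j,m}$. This is clear for $m=0$.

By the previous paragraph, the winners in phase $m+1$ can be found by comparing active agents only. This determines who remains active. Each agent who remains active is shown in all her own rounds of that phase, whatever the value of $D$. So her next estimate is observed, which completes the induction.

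A price requires the winner's estimate $z_{i,m}$, which is known because she is active. It also requires the rivals' estimates at levels at most $D$. These are known because phases $0,\dots,D$ go to the owners. ∎

*Proof of Theorem 4.1(a).* Fix a round $t$ in phase $m+1$. By (6) and the monotonicity of the weights, $\theta_{t,l}$ is nonincreasing in $l$.

Let $1\le l\le m$ and $q=Q4^{-l-1}$. If $q\le1$, then for every $k$,
$$z_{k,l}\ge\phi_m(z_{k,l})\ge(1-q)z_{k,l}\ge(1-q)^2z_{k,l-1}.$$
Therefore
$$w_{k,t}(z_{k,l})\ge(1-q)^4z_{k,l-1}^2\ge(1-4q)\,w_{k,t}(z_{k,l-1}).$$
It follows that $\theta_{t,l}\ge(1-Q4^{-l})\theta_{t,l-1}$, an inequality that is trivial if $q>1$. Since $\theta_{t,0}\le b_{A_t}$, Claim 3.1(b) gives the stated range of prices. In particular a zero bid pays nothing.

Now fix an agent $i$. If her weight in round $t$ is zero, her bid does not affect her utility in that round. Otherwise let
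$$\theta^*=\max_{k\ne i}b_kw_{k,t}(z_{k,m})\big/w_{i,t}(z_{i,m}),$$
which does not depend on $b_i$. She wins if $b_i>\theta^*$ and loses if $b_i<\theta^*$. When she wins, $\theta_{t,m}=\theta^*$.

By Claim 3.1(a), her expected utility from round $t$ is
$$\rho_{i,t}\Big[(1-F_m)\,v_i\,\mathbb 1_{\{i\text{ owns }t\}}+F_m\,(v_i-\theta^*)\,\mathbb 1_{\{A_t=i\}}\Big].$$
The bid $b_i=v_i$ maximizes this expression for every $t$. Phase $0$ does not depend on the bids. ∎

### 4.3 Analysis in the stochastic model

*Proof of Theorem 4.1(b).* By (4), phases $0,\dots,D$ contribute at most $2S$ to the regret. By (8), the failure of $\mathcal E_M$ contributes at most $1$. On $\mathcal E_M$ each score in round $t$ is within $\delta_{m(t)}$ of $b_j\mu_j$, so $\Delta_{A_t}\le2\delta_{m(t)}$. The bound $O(R)$ follows from (9).

Suppose that $\Delta\ge2000R/n$ and that $\mathcal E_M$ holds. Then $2\delta_M<\Delta$, so the last phase has no regret. If $\Delta_{A_t}>0$ in an earlier phase $m+1$, then $\Delta_{A_t}\le96\epsilon_m+\Delta/2$. Thus $\Delta\le\Delta_{A_t}\le192\epsilon_m$. These rounds contribute at most
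$$\sum_{m:\ \epsilon_m\ge\Delta/192}3KN_m\cdot192\epsilon_m=\sum_{m:\ \epsilon_m\ge\Delta/192}\frac{576KL}{\epsilon_m}=O(KL/\Delta).\qquad∎$$

For the variance we must control the total change in prices between two consecutive levels. For $1\le d\le M$ let
$$B_d=\sum_{t>KN_d}\rho_{A_t,t}\,(\theta_{t,d-1}-\theta_{t,d}).$$

**Lemma 4.4.** $\mathbb EB_d^2=O(n^2\epsilon_d^2)$.

*Proof.* Let $t$ be in phase $m+1$ with $m\ge d$. Put $i=A_t$ and $h_t=\theta_{t,d-1}-\theta_{t,d}\in[0,1]$. By (6), each rival's weight in (7) changes by at most $48\epsilon_d$ between the two levels. So $h_t\le48\epsilon_d/w_{i,t}(z_{i,m})$.

We claim that $\mu_ih_t\le192\epsilon_d$ on $\mathcal E_m$. If $z_{i,m}\ge12\epsilon_m$, then $w_{i,t}(z_{i,m})\ge z_{i,m}^2/4\ge\mu_i/4$, and the claim follows. Otherwise $\mu_i\le144\epsilon_m^2\le144\epsilon_d$, and the claim follows from $h_t\le1$.

The quantities $A_t$, $h_t$ and $\mathbb 1_{\mathcal E_{m(t)}}$ depend only on the columns before $t$. Given these columns, the variable $X_t=\mathbb 1_{\mathcal E_{m(t)}}\rho_{A_t,t}h_t\in[0,1]$ therefore has mean at most $a=192\epsilon_d$. Expanding the square gives
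$$\mathbb E\Big(\sum_tX_t\Big)^2\le na+n^2a^2.$$
On $\mathcal E_M$ we have $B_d=\sum_tX_t$, and $B_d\le n$ always. So $\mathbb EB_d^2\le na+n^2a^2+1$. Since $n\epsilon_d\ge1$, the lemma follows. ∎

*Proof of Theorem 4.1(c).* If $M=0$ the mechanism is deterministic, so assume $M\ge1$. Let $P_i(d)$ be the payment when $D=d$. The runs with $D=0$ and $D=d$ allocate identically after round $KN_d$. Up to that round, the first run charges at most $1$ per round and the second charges nothing. Hence
$$\sum_i|P_i(d)-P_i(0)|\le KN_d+4^dB_d.$$
A variance is at most the mean squared distance from any fixed value. So both $\mathbb E\,\mathrm{Var}_\omega(P_i)$ and $\mathbb E\,\mathrm{Var}_\omega(\sum_iP_i)$ are at most
$$\sum_{d=1}^M4^{-d}\,\mathbb E(KN_d+4^dB_d)^2=O\!\left(K^2\tau N_M+\frac{Mn^2L}{\tau}\right). \tag{10}$$
The first term satisfies $K^2\tau N_M\le(2S/L)(4KLn^2/R^2)\le8Kn^2/S$, because $S\le R$. The second term is at most $Kn^2L^3/S$. ∎

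*Proof of Theorem 4.1(d).* By (10), it suffices to show that $\mathbb E(\mathbb E_\omega\sum_iP_i-np)^2=O(R^2)$. Write $\theta_t=\theta_{t,m(t)}$. By Claim 3.1(a),
$$\mathbb E_\omega\sum_iP_i=\sum_{t>K\tau}F_{m(t)}\,\rho_{A_t,t}\,\theta_t.$$
Dropping the factors $F_{m(t)}$ changes this sum by at most $\mathbb E[KN_D]\le2S$. Replacing $\rho_{A_t,t}$ by $\mu_{A_t}$ then changes it by a martingale with second moment at most $n\le R^2$.

The product of $\theta_t$ and the winner's weight is the second highest score. On $\mathcal E_M$, Lemma 4.2 thus gives $|\mu_{A_t}\theta_t-p|\le2\delta_{m(t)}$. We conclude by (8), (9) and $K\tau\le2S$. ∎

## 5 Lower bounds

Let $\mathcal I$ be the instance in which all bids are $1$ and $\mu=(1,\frac12,\dots,\frac12)$. Its gap is $1/2$.

**Theorem 5.1.** *There is an absolute constant $H_0$ with the following property. Let $K\le S\le R\le n$, and suppose that*
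$$H:=\frac{Kn^2}{SR^2\ln^2n}\ge H_0.$$
*Consider a truthful mechanism with regret at most $R$ on all instances and at most $S$ on $\mathcal I$. Then:*

*(a) $V=\Omega(Kn^2/S)$;*

*(b) if $K\ge3$, then $V=\Omega(Kn^2\log(H)/S)$;*

*(c) if $K\ge3$, the supremum of the absolute payments is $\Omega\big(Kn^2/(RS\log n)\big)$.*

Theorem 1.1(b) is part (a) with $S=R$. Part (c) matches the bound $Qn$ of Theorem 4.1 up to logarithmic factors when $Q>1$. It also shows that for $K\ge3$, prices in $[0,b_i]$ require $RS=\tilde\Omega(Kn)$.

On $\mathcal I$, each round not given to agent 1 costs $1/2$. So some agent $j\ne1$ is shown at most $\nu=2S/(K-1)$ times in expectation. For $|x|\le1/4$, let $\mathbb P_x$ and $\mathbb E_x$ refer to $\mathcal I$ with $\mu_j$ changed to $\frac12+x$. The largest click rate among the rivals of agent 1 is then $\frac12+g(x)$. Here $g(x)=x$ if $K=2$, and $g(x)=\max(x,0)$ if $K\ge3$.

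Set
$$x_0=\frac1{4\sqrt\nu}\le\frac14,\qquad \eta=\frac{8R\ln n}{n},\qquad \sigma=\frac{\sqrt V}{n}.$$
Since $\nu\le4S/K$, we have $x_0/\eta\ge\sqrt H/64$. By the choice of $H_0$, we may assume that this ratio exceeds any given constant.

### 5.1 The payment as an estimator

**Lemma 5.2.** *Under $\mathbb P_x$, the variable $Z=P_1/n-\frac12$ can be written as $g(x)+\xi+\zeta$, where*
$$\mathbb E_x\xi=0,\qquad \mathbb E_x\xi^2\le\sigma^2,\qquad \mathbb E_x|\zeta|\le\eta.$$

*Proof.* Let $p=\frac12+g(x)$. Take $\xi=(P_1-\mathbb E_\omega P_1)/n$ and $\zeta=\mathbb E_\omega P_1/n-p$. Only the last bound needs proof.

Agent 1 is always clicked, so $X(u)$ in (1) is her expected number of rounds when she bids $u$. Let $\chi(u)=n\mathbb 1_{\{u>p\}}$. If $u<p$, each round given to her costs $p-u$ in regret. If $u>p$, each round given to another agent costs at least $u-p$. Hence
$$\mathbb E_x|X(u)-\chi(u)|\le\min\{n,\ R/|u-p|\}.$$
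Since $np=\chi(1)-\int_0^1\chi(u)\,du$ and $p\le3/4$, identity (1) gives
$$n\,\mathbb E_x|\zeta|\le4R+2R\big(1+\ln(n/R)\big)\le n\eta.\qquad∎$$

The *transcript* consists of the mechanism's coins and the observed clicks. It determines $Z$.

*Proof of Theorem 5.1(a).* For $|x|\le1/4$ we have $-\frac12\ln(1-4x^2)\le3x^2$. So the relative entropy of the transcript under $\mathbb P_0$ with respect to $\mathbb P_{x_0}$ is at most $3\nu x_0^2=3/16$. By Pinsker's inequality, the total variation distance is less than $1/2$.

Hence, for $x=0$ or for $x=x_0$, we have $\mathbb P_x(|Z-g(x)|\ge x_0/2)\ge1/4$. Lemma 5.2 gives $\sigma+\eta\ge x_0/8$. As $\eta\le x_0/16$, we obtain
$$\sigma\ge x_0/16. \tag{11}$$
Therefore $V=\Omega(n^2/\nu)=\Omega(Kn^2/S)$. ∎

### 5.2 Three or more agents

For $K\ge3$ the function $g$ has a corner at $0$. We exploit it by comparing $\mathbb P_0$ with the mixture $\frac12(\mathbb P_x+\mathbb P_{-x})$. Let $\Lambda_x$ be the likelihood ratio of the transcript under this mixture with respect to $\mathbb P_0$.

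**Lemma 5.3.** *There is a random variable $W\ge0$ with $\mathbb E_0W\le5\nu$ such that, for all $0<x\le1/4$,*
$$\mathbb E_0|\Lambda_x-1|=O(x^2\nu),\qquad \mathbb E_0\big(\sqrt{\Lambda_x}-1\big)^2=O\big(\mathbb E_0\min\{1,x^4W^2\}\big).$$

*Proof.* Let $T_t$ be the number of times $j$ is shown in the first $t$ rounds. Let $Y_t$ be the number of clicks minus the number of non-clicks in those showings. Put $W=\max_{t\le n}(T_t+Y_t^2)$. Under $\mathbb P_0$, the process $Y_t$ is a martingale with $\mathbb E_0Y_n^2=\mathbb E_0T_n\le\nu$. Doob's $L^2$ inequality gives $\mathbb E_0W\le5\nu$.

The likelihood ratio after $t$ rounds is the $\mathbb P_0$-martingale
$$\Lambda_{x,t}=(1-4x^2)^{T_t/2}\cosh(aY_t),\qquad a=\tfrac12\ln\tfrac{1+2x}{1-2x}\le3x.$$
Since $0\le\ln\cosh y\le y^2/2$, we have $|\ln\Lambda_{x,t}|\le5x^2(T_t+Y_t^2)$.

Let $G=\{x^2W\ge1\}$. Outside $G$,
$$|\sqrt{\Lambda_x}-1|\le|\Lambda_x-1|=O(x^2W).$$
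On $G$, let $s$ be the first round with $x^2(T_s+Y_s^2)\ge1$. One round multiplies the ratio by at most $3/2$, so $\Lambda_{x,s}\le\frac32e^5$. Optional stopping gives
$$\mathbb E_0[\Lambda_x\mathbb 1_G]=\mathbb E_0[\Lambda_{x,s}\mathbb 1_G]=O(\mathbb P_0(G)).$$
Both $|\Lambda_x-1|$ and $(\sqrt{\Lambda_x}-1)^2$ are at most $1+\Lambda_x$. So $G$ contributes $O(\mathbb P_0(G))$ to each expectation. This proves the second bound. The first follows because $\mathbb P_0(G)\le x^2\,\mathbb E_0W$. ∎

*Proof of Theorem 5.1(b).* We may assume that $\sigma<\infty$. Since $\zeta$ is controlled only in its first moment, we truncate. Let $h=\sigma^2/\eta$, and let $\tilde Z$ be the projection of $Z$ onto $[-h,h]$.

Fix $|x|\le x_0$ and put $J=g(x)+\xi$. By (11), $\mathbb E_xJ^2\le257\sigma^2$. We have
$$|Z-\tilde Z|\le\frac{J^2}{4h}+|\zeta|,\qquad \tilde Z^2\le\big(|J|+\min\{h,|\zeta|\}\big)^2\le2J^2+2h|\zeta|.$$
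Consequently,
$$|\mathbb E_x\tilde Z-g(x)|\le67\eta,\qquad \mathbb E_x\tilde Z^2\le516\sigma^2. \tag{12}$$

Now let $536\eta\le x\le x_0$. Since $\frac12(g(x)+g(-x))-g(0)=x/2$, the first bound in (12) and Cauchy–Schwarz give
$$\frac x4\le\mathbb E_0\big[\tilde Z(\Lambda_x-1)\big]\le\Big(\mathbb E_0\big[\tilde Z^2(\sqrt{\Lambda_x}+1)^2\big]\Big)^{1/2}\Big(\mathbb E_0\big(\sqrt{\Lambda_x}-1\big)^2\Big)^{1/2}.$$
The first factor is $O(\sigma)$, by $(\sqrt{\Lambda_x}+1)^2\le2\Lambda_x+2$ and (12). Squaring and applying Lemma 5.3, we get
$$1\le O(\sigma^2)\;\mathbb E_0\min\{x^{-2},\ x^2W^2\}.$$

Sum this inequality over the $\Omega(\log H)$ values $x=2^{-k}x_0$ in the allowed range. For every value of $W$, the minima form two geometric series whose total is at most $\frac83W$. Therefore $\log H=O(\sigma^2\nu)$, which is the claim. ∎

*Proof of Theorem 5.1(c).* Suppose that $|P_1|\le B$ always, and take $x=8\eta\le1/4$. By Lemmas 5.2 and 5.3,
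$$\frac x4=\frac x2-2\eta\le\mathbb E_0\Big[\frac{P_1}{n}(\Lambda_x-1)\Big]=O\!\left(\frac Bn\,x^2\nu\right).$$
Hence $B=\Omega(n/(\eta\nu))=\Omega(Kn^2/(RS\log n))$. ∎

## References

- A. Archer, C. Papadimitriou, K. Talwar and É. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. *Internet Mathematics*, 2004.
- A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. *FOCS*, 2001.
- M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 2015. arXiv:1004.3630.
- M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014. arXiv:0812.2291.
- S. Blumenthal and A. Cohen. Estimation of the larger of two normal means. *Journal of the American Statistical Association*, 1968.
- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.
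- N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- P. Jacob and A. Thiery. On nonnegative unbiased estimators. *Annals of Statistics*, 2015.
- M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- C. Wilkens and B. Sivan. Single-call mechanisms. *EC*, 2012.

## A Concentration inequalities

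Section 4.1 uses the following standard form of the Chernoff bound.

**Lemma A.1.** *Let $\hat\mu$ be the average of $N$ independent Bernoulli variables with mean $\mu$. For every $\epsilon>0$,*
$$\mathbb P\big(|\sqrt{\hat\mu}-\sqrt\mu|>\epsilon\big)\le2e^{-N\epsilon^2}.$$

*Proof.* The cases $\mu\in\{0,1\}$ are trivial. Otherwise let $\mathrm{kl}$ denote the binary relative entropy. By Hoeffding (1963, Theorem 1), $\mathbb P(\hat\mu\ge q)\le e^{-N\,\mathrm{kl}(q,\mu)}$ for $q\ge\mu$. The same bound holds for $\mathbb P(\hat\mu\le q)$ when $q\le\mu$.

Let $s=\sqrt{q\mu}+\sqrt{(1-q)(1-\mu)}$. Jensen's inequality gives
$$\mathrm{kl}(q,\mu)\ge-2\ln s\ge2(1-s)\ge(\sqrt q-\sqrt\mu)^2.$$
Apply the two tail bounds with $\sqrt q=\sqrt\mu\pm\epsilon$. If this value lies outside $[0,1]$, the corresponding event is empty. ∎
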